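\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Secure Coded Distributed Computing with Arbitrary Map Functions on Many Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure coded distributed computing lets each of $K$ non-colluding nodes obtain its own \textit{intermediate values (IVs)} and nothing else. The scheme of Sasi and G\"unl\"u requires linear map functions. We remove this requirement for jobs whose number of files is exponential in the file size $w$. Our results are asymptotic in $w$, for IVs of $o(w)$ bits and a placement made before the maps are known. Arbitrary maps then admit the same coded multicasting gain as in the linear scheme, with constant storage overhead, keys included. This is achieved in one round with vanishing leakage for uniform files, and in two rounds with perfect security for all inputs. At the minimum communication load $1/(K-1)$, we prove a matching converse for all codes and any number of rounds: the optimal storage per node is $K$ times the data size for arbitrary maps, and already for quadratic maps, against $K-1$ times for linear maps. Finally, to reach this load for arbitrary maps in one round with bounded overhead, both exponentially many files and nonzero leakage are necessary.
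\end{abstract}

\begin{IEEEkeywords}
Coded distributed computing, nonlinear map functions, information-theoretic security, secret sharing.
\end{IEEEkeywords}

\section{Introduction}
In a MapReduce job, nodes apply map functions to stored files, exchange the resulting \textit{intermediate values (IVs)}, and combine them into outputs. \textit{Coded distributed computing (CDC)} \cite{LMA} shows that mapping each file at $r$ nodes divides the traffic by $r$, whatever the map functions are. Sasi and G\"unl\"u \cite{SG}, building on secretive coded caching \cite{RPKP,ZY}, showed that this gain is compatible with \textit{information-theoretic security} against an eavesdropper and against each node. Their nodes apply the map functions to secret shares of the files. This is meaningful only for linear maps, so comparisons, thresholds and table lookups are excluded. It is natural to ask whether secure CDC can regain the generality of CDC, and at what cost.

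Existing tools for nonlinear maps do not give constant overhead. Polynomial codes need a number of nodes that grows with the degree or the multiplicative complexity of the map \cite{LCC,Soto}. Homomorphic secret sharing \cite{BGILT,FIKW} for general functions can be based on \textit{private information retrieval (PIR)}, with the file as the index and the truth table as the database. With a constant number of servers, a $w$-bit file then has shares of $2^{O(\sqrt{w\log w})}$ bits \cite{Efr,DG}, recently improved to $2^{O(\log^2 w)}$ bits \cite{QP}. These schemes work for a single file, but their storage overhead grows with $w$.

We exploit two features of the model of \cite{SG}: the same map is applied to every file, and the receiver of an IV has storage of its own. Some nodes store the files in random order, mixed with a few dummy files, while the receiver stores only the order. Neither part says anything about the data, and every map function commutes with reordering. With $2^{O(w)}$ files and non-colluding nodes, this gives $O(w)$ stored bits per file and the full multicasting gain. The order takes as much space as one copy of the data. Our main converse shows that, at the minimum communication load, no scheme can avoid this extra copy.

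Hiding queries by shuffling is known from PIR with anonymous clients \cite{IKOS,IKLM}, where each client knows its own index. Here no node may know any file. For perfect security we also use homophonic substitution \cite{Gun} and the prefix-sum technique for oblivious array access \cite{Laud}. The first step of our converse adapts the argument of Fang, Liu and Kang \cite{FLK} for secure caching at unit rate, and accounts for $K-1$ copies. The last copy requires a new step: a variant of the copying technique of \cite{ZhY} in which the two copies are deliberately correlated by means of Marton's inequality \cite{Mar}.

\section{Background and Preliminaries}
We write $[n]=\{1,\ldots,n\}$. Logarithms are binary, $h_2$ is the binary entropy function, and addition of bit strings is XOR.

\subsection{MapReduce Framework}
There are $K\ge2$ nodes and $N$ files $W=(W_1,\ldots,W_N)$, independent and uniform on $\X=\F_2^w$. Node $k$ is assigned a map function $g_k:\X\to\F_2^t$ and needs the IVs
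\[
V_k=g_k(W):=(g_k(W_1),\ldots,g_k(W_N)).
\]
We consider three classes of maps: \textit{linear} maps over $\F_2$, \textit{quadratic} maps (each output bit has degree at most two over $\F_2$), and \textit{arbitrary} maps. A scheme for a class has three phases.
\begin{enumerate}
\item \textbf{Map Phase:} A master that knows $W$ generates $(Z_1,\ldots,Z_K)$ by any randomized procedure and stores $Z_k$ at node $k$. All keys and random bits of node $k$ are part of $Z_k$. Then maps $\bg=(g_1,\ldots,g_K)$ from the class are announced.
\item \textbf{Shuffle Phase:} In each of one or more rounds, node $k$ broadcasts a function of $Z_k$, $\bg$ and the earlier rounds. The message lengths are fixed by the scheme. Node $k$ sends $l_k$ bits in total, and $X$ denotes the whole transcript.
\item \textbf{Reduce Phase:} Node $k$ recovers $V_k$ from $(Z_k,X,\bg)$ with zero error and applies its reduce function.
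\end{enumerate}
As in the scheme of \cite{SG}, the placement does not depend on $\bg$. Otherwise the master could simply store $V_k$ at node $k$.

\begin{defn}[Loads]
The storage load $\mu$ is the length of the longest $Z_k$ divided by $Nw$. The communication load is $L=\sum_k l_k/(KNt)$.
\end{defn}
Unlike the computation load of \cite{SG}, $\mu$ also counts the keys.

\subsection{Coded Multicasting and Coupling}
\begin{lem}[\cite{LMA}]\label{multicast}
Let $r\in[K-1]$. Suppose that for each node $k$ and each $r$-set $T\subseteq[K]\setminus\{k\}$, all nodes of $T$ know a string $A_{k,T}$, and that these strings have a common length divisible by $r$. Then one round delivers each $A_{k,T}$ to node $k$. The transcript is a function of the strings and has $1/r$ times their total length.
\end{lem}
\begin{proof}
Cut $A_{k,T}$ into equal packets $A^j_{k,T}$, $j\in T$. In each $(r+1)$-set $G$, node $j\in G$ sends $\sum_{k\in G\setminus\{j\}}A^j_{k,G\setminus\{k\}}$. Every other node of $G$ knows all summands but its own.
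\end{proof}

\begin{lem}[Marton \cite{Mar}]\label{marton}
Let $P$ and $Q$ be laws on $\mathcal{A}^n$, where $\mathcal{A}$ is finite and $Q$ is a product law. There is a coupling of $P$ and $Q$ in which the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P\|Q)/(2n)}$.
\end{lem}

\section{Main Results}
\begin{defn}[Security]\label{sec}
A scheme is $\delta$-secure if, for all $\bg$ in the class and all $k\in[K]$,
\[
I(W;X)\le\delta,\qquad I(W;Z_k,X\mid V_k)\le\delta .
\]
It is perfectly secure if $\delta=0$.
\end{defn}
These conditions correspond to secure data shuffling and secure coded computing in \cite{SG}. We condition on $V_k$ because different maps may have correlated outputs. If $V_k$ is independent of the other IVs, perfect security implies both requirements of \cite{SG}. Since the uniform law has full support, a perfectly secure scheme is correct and secure under every distribution of the files. Taking $g_k=0$ gives
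\begin{equation}\label{store}
I(W;Z_k)\le\delta .
\end{equation}

\begin{defn}[Achievability]
Fix $K$ and an IV length $t=t(w)=o(w)$. A pair $(\mu,L)$ is achievable for a class of maps if there are schemes for all large $w$, with any numbers of files $N(w)$, such that $\delta\to0$ and the loads are at most $\mu+o(1)$ and $L+o(1)$ as $w\to\infty$.
\end{defn}

Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} are proved in Sections \ref{p1}, \ref{p2} and \ref{p3}.

\begin{thm}\label{thm1}
Let $r\in[K-1]$ and
\[
\mu_r=1+\frac rK\left\lceil\frac{K}{K-r}\right\rceil .
\]
For arbitrary maps, the following pairs are achievable with $N=2^{O(w)}$ files.
\begin{enumerate}
\item[(a)] $(\mu_r,1/r)$, in one round with $\delta=2^{-\Omega(w^2)}$.
\item[(b)] $(\mu_r,1/r)$, with perfect security in two rounds, the first of which has load $O(1/w)$.
\item[(c)] $\big(\mu_r+1,\ \frac1{\lfloor r/2\rfloor}+\frac1{\lceil r/2\rceil}\big)$ for $r\ge2$, with perfect security in one round.
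\end{enumerate}
\end{thm}

\begin{remark}
For linear maps, \cite[Theorem 2]{SG} with the placement delivery array whose rows are the $r$-subsets of $[K]$ gives the pair $(\frac r{K-r},\frac1r)$. If $K-r$ divides $K$, then $\mu_r=1+\frac r{K-r}$. In scheme (a) the additional unit consists of keys to which no map is applied. Its computation load in the sense of \cite{SG} is then asymptotically that of the linear scheme.
\end{remark}

\begin{thm}\label{thm2}
Allow any number of rounds. For each of the three classes, every achievable pair has $L\ge1/(K-1)$. The least $\mu$ for which $(\mu,\frac1{K-1})$ is achievable is
\[
\begin{cases}
K-1&\text{for linear maps,}\\
K&\text{for quadratic maps and for arbitrary maps.}
\end{cases}
\]
Moreover, if $\epsilon\ge0$ and $(\mu,\frac{1+\epsilon}{K-1})$ is achievable for quadratic maps, then for every integer $s\ge2$ with $4sK\sqrt\epsilon<1$,
\begin{equation}\label{robust}
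\mu\ge K-\frac{K+1}{s}-h_2(2sK\sqrt\epsilon)-2K^3\epsilon .
\end{equation}
\end{thm}
For fixed $K$ and small $\epsilon>0$, the choice $s=\lceil\epsilon^{-1/4}\rceil$ gives $\mu\ge K-O(\epsilon^{1/4}\log\frac1\epsilon)$. Thus the separation from linear maps persists on an interval of communication loads.

\begin{cor}
For arbitrary maps and every integer $\mu\in\{2,\ldots,K\}$, Theorem \ref{thm1}(a) and (b) give a communication load within a factor $\frac\mu{\mu-1}$ of the optimum at storage load $\mu$.
\end{cor}
\begin{proof}
Take $r=K-\lceil K/\mu\rceil$. Then $\mu_r\le1+\mu(1-1/\mu)=\mu$ and $r\ge(K-1)(\mu-1)/\mu$. Compare with $L\ge1/(K-1)$.
\end{proof}

The next result explains why Theorem \ref{thm1}(a) has many files and nonzero leakage.

\begin{thm}\label{thm3}
Let $\epsilon>0$. Suppose that $(\mu,\frac{1+\epsilon}{K-1})$ is achieved for arbitrary maps by one-round schemes that either are perfectly secure or have $N=o(2^{w/2})$. Then
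\[
\mu\ge\frac1{2(K-1)\epsilon}.
\]
In particular, such schemes cannot achieve $L=1/(K-1)$ with any finite storage load.
\end{thm}

\begin{remark}
Our schemes use more than $2^w$ files, so they concern jobs with very many short records. We do not determine the exact tradeoff for $L>1/(K-1)$, and we do not treat colluding nodes.
\end{remark}

The following example shows the idea behind Theorem \ref{thm1}(a).
\begin{example}
Let $K=3$, $r=2$, $\X=\{0,1,2,3\}$ and $N=4$. Consider inputs in which no value occurs more than twice, say $W=(2,0,2,3)$. Append dummies so that each value occurs exactly twice, obtaining $(2,0,2,3,0,1,1,3)$. Move these entries to random positions, say $(5,2,8,1,7,3,6,4)$. This gives
\[
Y=(3,0,1,3,2,1,0,2).
\]
Nodes $2$ and $3$ store $Y$ and pads $\kappa_1,\ldots,\kappa_8\in\F_2^t$. Node $1$ stores the positions $(5,2,8,1)$ and the pads $\kappa_5,\kappa_2,\kappa_8,\kappa_1$. The law of each node's storage is the same for all such inputs.

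For any map $g_1$, nodes $2$ and $3$ can compute $A_1=(g_1(Y_\ell)+\kappa_\ell)_{\ell\in[8]}$. From $A_1$, node $1$ obtains $g_1(W)$ and nothing else. Strings $A_2$ and $A_3$ are prepared in the same way with fresh randomness. Cut $A_k$ into halves $A_k^j$, $j\ne k$. Nodes $1$, $2$ and $3$ send
\[
A_2^1+A_3^1,\qquad A_1^2+A_3^2,\qquad A_1^3+A_2^3 .
\]
The load is $1$ because half of the entries are dummies. For long inputs their fraction vanishes, and the load tends to $1/2$.
\end{example}

\section{Proof of Theorem \ref{thm1}}\label{p1}
Let $m=\lceil K/(K-r)\rceil$. Partition $[K]$ into sets $P_1,\ldots,P_m$ of size at most $K-r$, and choose $r$-sets $T_j\subseteq[K]\setminus P_j$. For (c), also split each $T_j$ into sets $T_j'$ and $T_j''$ of sizes $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$.

Take $N=K!\,n$ files, in batches of $n$ indexed by the permutations $\nu$ of $[K]$. For batch $\nu$ and each $j\in[m]$, we run an \textit{instance} with \textit{receivers} $\nu(P_j)$ and \textit{holders} $\nu(T_j)$. Different instances use independent randomness. Each node is a receiver in exactly one instance per batch, and a holder in $K!\,mr/K$ instances in total.

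We describe one instance, with batch $(x_1,\ldots,x_n)$. It uses $D$ labels, a multiplicity $c$, and $S=cD$ slots, as follows.
\[
\begin{array}{c|ccc}
 & n & c & D\\ \hline
\text{(a)} & w^4\,2^w & w^4+w^3 & 2^w\\
\text{(b)} & w^2\,2^w & w & (w+1)2^w\\
\text{(c)} & w\,2^{2w} & 2^w & (w+1)2^w
\end{array}
\]
In all three cases $S=(1+1/w)n$.

\subsection{Map Phase of Theorem \ref{thm1}}
The master first chooses a dictionary $\lambda:[D]\to\X$ and labels $u_1,\ldots,u_n\in[D]$ such that $\lambda(u_i)=x_i$ and no label is used more than $c$ times. Fix an enumeration $\xi_1,\ldots,\xi_{2^w}$ of $\X$.

In (a), the dictionary is the public one, $\lambda(j)=\xi_j$. This fails only if some value occurs more than $c$ times in some batch, an event we call \textit{overflow}. Each count is binomial with mean $w^4$, so by the Chernoff bound overflow has probability
\begin{equation}\label{over}
p\le K!\,2^w e^{-w^2/3}.
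\end{equation}
Each node stores a flag indicating overflow. If it is set, the nodes store $W$ in place of the data described below, and send zeros.

In (b) and (c), a value occurring $n_j$ times in the batch gets $\lfloor n_j/c\rfloor+1$ consecutive labels, in the order $\xi_1,\xi_2,\ldots$. This takes at most $n/c+2^w=D$ labels, and any remaining labels go to the last value. The occurrences of each value can then be spread over its labels, at most $c$ to a label.

In all cases, extend the labels to a sequence $u_1,\ldots,u_S$ containing each label exactly $c$ times. Draw a uniform permutation $\sigma$ of $[S]$, and define the \textit{list} $Y\in[D]^S$ and the \textit{position key} $\pi$ by
\[
Y_{\sigma(i)}=u_i\quad(i\in[S]),\qquad \pi=(\sigma(1),\ldots,\sigma(n)).
\]
The holders store $Y$ and the receivers store $\pi$. For every batch, $Y$ is uniform among the sequences containing each label $c$ times, and $\pi$ is a uniform injection. The rest of the storage is as follows, where all draws are uniform and independent.

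\textit{Case (a).} For each receiver $k$ and slot $\ell$, the holders store a pad $\kappa_{k,\ell}\in\F_2^t$. Receiver $k$ stores the offsets $o_{k,i}=\kappa_{k,\sigma(i)}$, $i\in[n]$.

\textit{Case (b).} Let $\Pi$ be a $D\times D$ permutation matrix that moves coordinate $j$ to the first label of $\xi_j$, for each $j\le2^w$. Let $\Sigma$ be the prefix-sum matrix, $(\Sigma v)(u)=\sum_{u'\le u}v(u')$. Draw a permutation matrix $\Pi_1$ and put $\Pi_2=\Pi\Pi_1^{-1}$. The holders store $\Pi_2$ and pads $\kappa_{k,\ell}$ as in (a). Receiver $k$ stores $\Pi_1$, a pad $\rho_k\in(\F_2^t)^D$, and
\[
o_{k,i}=\kappa_{k,\sigma(i)}+(\Sigma\Pi_2\rho_k)(u_i),\qquad i\in[n].
\]

\textit{Case (c).} Let $\Lambda$ be the binary $D\times2^w$ matrix with $\Lambda_{u,x}=1$ exactly when $\lambda(u)=x$. Draw a matrix $\Lambda'$ of the same size and put $\Lambda''=\Lambda+\Lambda'$. The holders in $\nu(T_j')$ store $\Lambda'$ and pads $\kappa'_{k,\ell}$. Those in $\nu(T_j'')$ store $\Lambda''$ and pads $\kappa''_{k,\ell}$. Receiver $k$ stores $o_{k,i}=\kappa'_{k,\sigma(i)}+\kappa''_{k,\sigma(i)}$.

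\subsection{Shuffle Phase of Theorem \ref{thm1}}
The holders form \textit{coded IVs} for each receiver $k$ and slot $\ell$. In (a), these are
\[
A_{k,\ell}=g_k(\lambda(Y_\ell))+\kappa_{k,\ell}.
\]

In (b), define $\Delta_k\in(\F_2^t)^D$ by $\Delta_k(1)=g_k(\xi_1)$, by $\Delta_k(j)=g_k(\xi_j)+g_k(\xi_{j-1})$ for $2\le j\le2^w$, and by $\Delta_k(j)=0$ otherwise. The prefix sums telescope, so
\begin{equation}\label{tele}
(\Sigma\Pi\Delta_k)(u)=g_k(\lambda(u)),\qquad u\in[D].
\end{equation}
In the first round, receiver $k$ broadcasts $B_k=\Pi_1\Delta_k+\rho_k$. The holders then form
\[
A_{k,\ell}=(\Sigma\Pi_2B_k)(Y_\ell)+\kappa_{k,\ell}.
\]

In (c), the first group of holders forms
\[
A'_{k,\ell}=\sum_{x\in\X}\Lambda'_{Y_\ell,x}\,g_k(x)+\kappa'_{k,\ell},
\]
and the second forms $A''_{k,\ell}$ from $\Lambda''$ and $\kappa''$ in the same way. Both are delivered to node $k$, which puts $A_{k,\ell}=A'_{k,\ell}+A''_{k,\ell}$.

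Since $\nu$ ranges over all permutations, every pair $(k,T)$ with $|T|=r$ and $k\notin T$ occurs equally often as a receiver and its set of holders. Concatenate the coded IVs belonging to each pair, append fewer than $r$ zeros if necessary, and apply Lemma \ref{multicast}. In (c), apply the lemma separately to the two groups of holders, in the same round.

\subsection{Reduce Phase of Theorem \ref{thm1}}
Recall that $Y_{\sigma(i)}=u_i$ and $\lambda(u_i)=x_i$. Using \eqref{tele} in (b) and $\Lambda'+\Lambda''=\Lambda$ in (c), we get in all cases
\begin{equation}\label{dec}
A_{k,\sigma(i)}+o_{k,i}=g_k(x_i),\qquad i\in[n].
\end{equation}
Hence node $k$ recovers $V_k$.

A list takes $S\lceil\log D\rceil=(1+o(1))nw$ bits. A position key takes $n\lceil\log S\rceil$ bits, which is $(1+o(1))nw$ in (a) and (b), and $(2+o(1))nw$ in (c). Pads and offsets take $O(nt)=o(nw)$ bits, and each of $\Pi_1,\Pi_2,\Lambda',\Lambda''$ takes $O(n)$ bits. The storage load therefore tends to $1+mr/K=\mu_r$ in (a) and (b), and to $\mu_r+1$ in (c). In particular there is room for $W$ in case of overflow.

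Since $S/n\to1$, Lemma \ref{multicast} gives the stated communication loads. The first round of (b) adds $D/n=O(1/w)$.

\subsection{Proof of Secrecy of Theorem \ref{thm1}}
Fix $\bg$ and a value of $W$, without overflow in (a). Call the coded IVs formed by the holders of an instance, together with its messages $B_k$, its \textit{public part}. The transcript is a function of the public parts, so we may reveal these to everyone.

Fix $\sigma$, and also $\Pi_1$ in (b) or $\Lambda'$ in (c). Each $B_k$, and then each coded IV, is masked by its own fresh pad. Thus the public part is uniform and independent of $\sigma$, $\Pi_1$ and $\Lambda'$. There are three kinds of observers.
\begin{itemize}
\item The eavesdropper, and any node outside the instance, sees only the public part.
\item A holder also has $Y$ and, in (b) and (c), one of $\Pi_2,\Lambda',\Lambda''$. Their joint law does not depend on $W$. Its pads are functions of these variables and the public part.
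\item Receiver $k$ also has $\pi$ and, in (b), $\Pi_1$. Their joint law does not depend on $W$. We have $\rho_k=B_k+\Pi_1\Delta_k$, and by \eqref{dec} its offsets are functions of $\pi$, the public part and $V_k$.
\end{itemize}
No node is both a holder and a receiver in one instance, and the instances are independent given $W$. So the law of $X$ does not depend on $W$, and the law of $(Z_k,X)$ depends on $W$ only through $V_k$. This proves perfect security in (b) and (c). In (a), conditioning on the overflow flag bounds both quantities in Definition \ref{sec} by $h_2(p)+pNw$, which is $2^{-\Omega(w^2)}$ by \eqref{over}. \hfill$\square$

\section{Proof of Theorem \ref{thm2}}\label{p2}
Theorem \ref{thm1} with $r=K-1$ achieves $(K,\frac1{K-1})$ for arbitrary maps. For linear maps we use the scheme of \cite{SG} with additive shares. Write $W=R_1+\cdots+R_K$, with any $K-1$ shares uniform and independent of $W$. Node $k$ stores all shares except $R_k$, and pads $\kappa_1,\ldots,\kappa_K\in\F_2^{Nt}$. For $N$ divisible by $K-1$, Lemma \ref{multicast} delivers $g_k(R_k)+\kappa_k$ to each node $k$ at load $1/(K-1)$. These strings are jointly uniform and independent of $W$. Given $Z_k$, they determine $V_k$ and are determined by it. This achieves $(K-1,\frac1{K-1})$ with perfect security.

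For the converse, consider a $\delta$-secure scheme with $L\le(1+\epsilon)/(K-1)$, and put $\theta=K(\epsilon+\delta)$. \textit{In this section and the next, entropies are measured in units of $Nt$ bits.} By \eqref{store}, $I(W;Z_k)\le\delta\le\theta$ in these units.

\subsection{Transcripts Are Nearly Determined}
Suppose that each $V_k$ is uniform. The messages of node $k$ are functions of $Z_k$ and the other messages. Also $V_k$ is a function of $(Z_k,X)$, and $H(V_k|Z_k)\ge1-\delta$. Therefore
\begin{align*}
H(X|Z_k,V_k)&=H(X|Z_k)-H(V_k|Z_k)\\
&\le\frac1{Nt}\sum_{j\ne k}l_j-1+\delta .
\end{align*}
The right-hand sides sum over $k$ to $K((K-1)L-1+\delta)$. The left-hand sides are nonnegative. Hence $L\ge(1-\delta)/(K-1)$, which proves the first claim, and
\begin{equation}\label{slack}
H(X|Z_k,V_k)\le\theta\qquad\text{for all }k .
\end{equation}

\subsection{Two Families of Map Functions}
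Fix $s\ge2$ and let $\mathcal R=\F_2[z]/(z^s)$. Its group of units $\mathcal R^\times$ consists of the polynomials with constant term $1$. A \textit{segment} is a string of $s^2+s-1$ bits, read as
\[
(b,y^1,\ldots,y^s)\in\mathcal R^\times\times\mathcal R^s .
\]
For each segment put $a^i=b\,y^i$, $i\in[s]$. Cut each file into $q=\lfloor w/(t(s^2+s-1))\rfloor$ groups of $t$ segments, ignoring leftover bits.

For a group, an index $i\in[s]$ and a degree $0\le j<s$, the associated \textit{$y$-map} returns the coefficient of $z^j$ in $y^i$ for each of the $t$ segments of the group. The associated \textit{$a$-map} does the same for $a^i$. Each family has $M=qs^2$ maps. The $y$-maps are linear and the $a$-maps are quadratic.

Let $\bb,\by,\ba$ collect the respective elements over all segments of all files. Since each $b$ is a unit, both $(\bb,\by)$ and $(\bb,\ba)$ are uniform. So every map above has uniform output, and $H(\by)=H(\ba)=M$.

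Fix one $a$-map $g^0$, and let $V^0=g^0(W)$. For $j\ne2$, let $U_j$ be the tuple of $M$ transcripts obtained when $g_j$ runs through the $y$-maps and all other nodes are assigned $g^0$. Define $U_2$ likewise with the $a$-maps. All these transcripts are functions of the same $(Z_1,\ldots,Z_K)$. Put $F_2=\ba$, and $F_j=\by$ for $j\ne2$. Then $F_j$ is a function of $(Z_j,U_j)$, and \eqref{slack} gives
\begin{align}
H(U_j|Z_j,F_j)&\le M\theta,\label{own}\\
H(U_j|Z_k,V^0)&\le M\theta\qquad(k\ne j).\label{other}
\end{align}

\subsection{The First $K-1$ Copies}
Let $\beta=1+KM\theta$. For $\mathcal J\subseteq[K]\setminus\{k\}$, inequality \eqref{other} and $H(V^0)=1$ give $H(U_{\mathcal J}|Z_k)\le1+(K-1)M\theta$. Since $H(F_k|Z_k)\ge M-\theta$, we obtain
\begin{equation}\label{hide}
H(U_{\mathcal J}|Z_k)\le\beta,\qquad H(F_k|Z_k,U_{\mathcal J})\ge M-\beta .
\end{equation}
For $U=(U_2,\ldots,U_K)$, it follows that
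\begin{align*}
H(U)&\ge\sum_{j=2}^KH(U_j|Z_j,U_2,\ldots,U_{j-1})\\
&\ge\sum_{j=2}^KH(F_j|Z_j,U_2,\ldots,U_{j-1})\\
&\ge(K-1)(M-\beta).
\end{align*}
Subtracting $H(U|Z_1)\le\beta$ yields
\begin{equation}\label{first}
I(Z_1;U)\ge(K-1)M-K\beta .
\end{equation}

This argument remains valid if $y$-maps are used in place of $a$-maps throughout, so it applies to schemes for linear maps. Note that
\begin{equation}\label{norm}
H(Z_1)\le\frac{\mu w}t,\qquad \frac{Mt}w\to\frac{s^2}{s^2+s-1}\ge1-\frac1s ,
\end{equation}
and that $M\to\infty$ as $w\to\infty$. Along schemes achieving $L=1/(K-1)$ we may take $\theta\to0$, so $\beta/M\to0$. Letting $w\to\infty$ and then $s\to\infty$ in \eqref{first} proves $\mu\ge K-1$ for linear maps.

\subsection{A Second Copy of the System}
We now build two copies of the system that have the same transcripts $U_1,\ldots,U_K$, but whose values of $\by$ differ in a prescribed way.

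Let $C=(\ba,U_1,\ldots,U_K)$. Recall that $\bb$ is independent of $\ba$ and that $V^0$ is a function of $\ba$. By \eqref{own} and \eqref{other},
\begin{align*}
I(\bb;C)&\le I(\bb;Z_2|\ba)+H(U_1,\ldots,U_K|Z_2,\ba)\\
&\le(1+KM)\theta .
\end{align*}
There are $Ntq$ segments, so this is at most $2Ks^2\theta$ bits per segment. The quantity $I(\bb;C)$ is the average divergence of the conditional law of $\bb$ given $C$ from the uniform law. For each value of $C$, couple these two laws by Lemma \ref{marton}. By Jensen's inequality, the expected fraction of differing segments is at most $s\sqrt{K\theta}$.

Draw $C$, and an independent uniform $\tilde\bb$. Multiply each entry of $\tilde\bb$ by $(1+z)^{-1}$ to get $\tilde\bb'$, which is also uniform. Using the coupling for the drawn value of $C$, generate $\bb$ from $\tilde\bb$ and $\bb'$ from $\tilde\bb'$. Finally, draw $(W,Z_1,\ldots,Z_K)$ from its original conditional law given $(C,\bb)$, and $(W',Z'_1,\ldots,Z'_K)$ from the same conditional law given $(C,\bb')$.

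Each copy has the original distribution, and the two share $\ba$ and $U_1,\ldots,U_K$. Call a segment \textit{good} if $b'=(1+z)^{-1}b$. The expected fraction of segments that are not good is at most
\[
\eta=2s\sqrt{K\theta},
\]
and we assume $\eta\le1/2$. In a good segment, $b\,y^i=a^i=b'\,y'^{\,i}$ implies
\begin{equation}\label{shift}
y'^{\,i}=(1+z)\,y^i,\qquad i\in[s].
\end{equation}

\subsection{The Last Copy}
We show that $Z_1$ and $Z_1'$ together nearly determine $\by$. Fix a group and an index $i$. Let $y_j,y'_j\in\F_2^{Nt}$ be the outputs in the two copies of the $y$-map with degree $j$. The transcript in $U_1$ that delivers $y_j$ is common to both copies. Given $(Z_1,y_j)$, it has entropy at most $\theta$ by \eqref{slack}, and together with $Z_1'$ it determines $y'_j$. Hence
\[
H(y'_j|y_j,Z_1,Z_1')\le\theta .
\]
For $1\le j<s$, put $E_j=y'_j+y_j+y_{j-1}$. Then
\[
H(y_{j-1}|y_j,Z_1,Z_1')\le\theta+H(E_j).
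\]
We pay one unit for $y_{s-1}$ and apply this bound for $j=s-1,\ldots,1$. We then sum over the $M/s$ choices of the group and of $i$.

Each segment contributes $s(s-1)$ bits to the strings $E_j$. By \eqref{shift}, these bits are zero if the segment is good. The average probability that such a bit is one is therefore at most $\eta$. By subadditivity and the concavity of $h_2$, the terms $H(E_j)$ sum to at most $Mh_2(\eta)$. Thus
\begin{equation}\label{reveal}
H(\by|Z_1,Z_1')\le M\big(1/s+\theta+h_2(\eta)\big).
\end{equation}

The pair $(Z_1',U)$ has the same law as $(Z_1,U)$. Combining \eqref{first}, \eqref{hide} and \eqref{reveal},
\begin{align*}
H(Z_1)=H(Z_1')&\ge I(Z_1';U)+I(Z_1';\by|U,Z_1)\\
&\ge I(Z_1;U)+H(\by|U,Z_1)-H(\by|Z_1,Z_1')\\
&\ge M\big(K-1/s-\theta-h_2(\eta)\big)-(K+1)\beta\\
&\ge M\big(K-1/s-h_2(\eta)-2K^2\theta\big)-K-1,
\end{align*}
where we used $K^2+K+1\le2K^2$.

Along schemes achieving $(\mu,\frac{1+\epsilon}{K-1})$, we may take $\theta\to K\epsilon$, so that $\eta\to2sK\sqrt\epsilon<1/2$. Now \eqref{norm} gives \eqref{robust}. Taking $\epsilon=0$ and $s\to\infty$ gives $\mu\ge K$ for quadratic maps, and hence for arbitrary maps. \hfill$\square$

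\section{Proof of Theorem \ref{thm3}}\label{p3}
The idea is that a sender cannot tell whether all files lie in one small part of $\X$. In one round it must be prepared for each such part, and these preparations need separate storage.

Let $J=\lceil1/\epsilon\rceil$, $d=\lceil\log J\rceil$ and $M=\lfloor(w-d)/t\rfloor-1$. Number the nodes so that node $1$ sends the most. Then
\begin{equation}\label{len}
\sum_{k\ne1}l_k\le(1+\epsilon+o(1))Nt .
\end{equation}
Let $\Gamma$ be a uniformly random permutation of $\X$. Read $\Gamma(x)$ as a class $\chi(x)\in[2^d]$, followed by $t$-bit words $f_0(x),\ldots,f_M(x)$ and leftover bits. For $i\in[J]$ and $j\in[M]$, define
\[
g^{i,j}(x)=\begin{cases}f_j(x)&\text{if }\chi(x)=i,\\ f_0(x)&\text{otherwise.}\end{cases}
\]
Let $X_k^i$ be the tuple of $M$ messages of node $k$ when $g_1$ runs through $g^{i,1},\ldots,g^{i,M}$ and the other maps are zero. As there is only one round, $X_k^i$ is a function of $(Z_k,\Gamma)$. Put $X^i=(X^i_k)_{k\ne1}$.

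\subsection{Changing the Law of the Files}
Let $Q_0$ be the original law, with $\Gamma$ independent of the files and the storage. For $i\in[J]$, define $Q_i$ as follows. Draw $\Gamma$, draw the files independently and uniformly from $\{x:\chi(x)=i\}$, and run the placement. Write $H_i$ for entropy under $Q_i$. Decoding is still correct under $Q_i$, because it has zero error. Also, $f_0(W),\ldots,f_M(W)$ are jointly uniform and independent of $\Gamma$.

Compare the law of $(W,\Gamma,Z_k)$ under $Q_i$ with the law in which $Z_k$ is replaced by an independent sample from its original marginal $P_{Z_k}$. Their total variation distance is
\[
\tau=\mathbb E_{Q_i}\big\|P_{Z_k|W}-P_{Z_k}\big\|_{\mathrm{TV}} .
\]
For a perfectly secure scheme, $\tau=0$ by \eqref{store}. In general, the same expectation under $Q_0$ is at most $\sqrt\delta$ by Pinsker's inequality. Conditioned on the files being distinct, $W$ has the same law under $Q_0$ and $Q_i$. Under either law, two files coincide with probability at most $N^22^{d-w}$. Hence $\tau\le\sqrt\delta+N^22^{d-w}$. Under either hypothesis of the theorem, $\tau\to0$.

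We use the following standard fact. If two laws of a pair $(A,B)$ are at total variation distance at most $\tau\le1/2$, and $A$ has $l$ bits, then the two values of $H(A|B)$ differ by at most $\tau l+h_2(\tau)$ bits. To see this, couple the laws optimally and condition on whether the samples agree. It gives, for $i\in[J]$ and $k\ne1$,
\begin{align}
H_i(f_0(W)|Z_1,\Gamma)&\ge1-o(1),\label{c1}\\
H_i(f_1(W),\ldots,f_M(W)|G)&\ge M-o(M),\label{c2}\\
H_i(X_k^i|X_k^{<i},\Gamma)&\le H_0(X_k^i|X_k^{<i},\Gamma)+o(M),\label{c3}
\end{align}
where $G=(f_0(W),Z_1,\Gamma)$ and $X_k^{<i}=(X_k^1,\ldots,X_k^{i-1})$.

\subsection{The Storage Bound}
Work under $Q_i$. For $i'<i$, we have $g^{i',j}(W)=f_0(W)$ for all $j$. So each of the $M$ message tuples in $X^{i'}$ determines $f_0(W)$ given $(Z_1,\Gamma)$. By \eqref{len} and \eqref{c1}, each has entropy at most $\epsilon+o(1)$ given $G$. Hence
\[
H_i(X^{<i}|G)\le(i-1)\epsilon M+o(M).
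\]
On the other hand, $(X^i,G)$ determines $f_1(W),\ldots,f_M(W)$. By \eqref{c2},
\begin{align*}
\sum_{k\ne1}H_i(X_k^i|X_k^{<i},\Gamma)&\ge H_i(X^i|X^{<i},G)\\
&\ge M\big(1-(i-1)\epsilon\big)-o(M).
\end{align*}
Apply \eqref{c3} and sum over $i\in[J]$. The chain rule under $Q_0$ and $(J-1)\epsilon<1$ give
\begin{align*}
(K-1)\frac{(\mu+o(1))w}t&\ge\sum_{k\ne1}H_0(X_k^1,\ldots,X_k^J|\Gamma)\\
&\ge\frac{MJ}2-o(M).
\end{align*}
Since $Mt/w\to1$ and $J\ge1/\epsilon$, the bound follows. A pair with $L=1/(K-1)$ would have to satisfy it for every $\epsilon>0$, which proves the last claim. \hfill$\square$

\end{document}
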